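# EXACT ASYMPTOTICS AND CALIBRATION OF THE DAVIES–WEGMAN STOPPING RULE

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** This paper determines when a kernel density estimator stops if sampling ends as soon as two successive estimates agree, and how accurate it is at that moment. Let $X_1,X_2,\ldots$ be independent with common density $f$, fix a point $x$, and take the estimator of Rosenblatt (1956) and Parzen (1962),

$$\hat f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big). \tag{1.1}$$

Throughout, $K$ is a bounded probability density with

$$|u|K(u)\to0\quad\text{as }|u|\to\infty, \tag{1.2}$$

and the positive bandwidths obey

$$h_n\to0,\qquad nh_n\to\infty,\qquad h_{n+1}/h_n\to1. \tag{1.3}$$

Observations arrive in blocks of a fixed size $M$. With $V_n=\hat f_{nM}(x)-\hat f_{(n-1)M}(x)$, Davies and Wegman (1973, 1975) introduced the rules

$$N=\inf\{n\ge2:|V_n|<\varepsilon\},\qquad N'=\inf\{n\ge2:0<|V_n|<\varepsilon\}. \tag{1.4}$$

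The second prevents a compactly supported kernel from stopping on an empty window. The two agree almost surely if every level set of $K$ is Lebesgue null, since $V_n$ then has no atoms. This covers the normal, double exponential and Cauchy kernels.

Theorem 3.3 of the 1973 report states that $N$ has moments of all orders, under a growth condition on $nh_n$ and a further condition involving $K$ and $f$. The report also proves divergence and consistency as $\varepsilon\to0$. It leaves open the asymptotic law of $N$ and the choice of $\varepsilon$ and $M$.

The later work known to us treats other rules. Carroll (1976) proved asymptotic normality at random sample sizes that are asymptotically equivalent to constants, and constructed fixed-width rules of that kind. Related results are due to Stute (1983) and, for recursive estimators, Isogai (1992). Martinsek (1992) bounded the mean integrated squared error sequentially. Hjort and Fenstad (1992) studied the last time the error exceeds $\varepsilon$, which is not a stopping time. We know of no limit law or exact growth rate for (1.4).

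We prove the following.

i. If $f$ is bounded near $x$, then all moments of $N$ are finite under (1.2) and (1.3) alone (Theorem 3.1).

ii. Let $f$ be bounded, and continuous and positive at $x$, and let the kernel and bandwidth satisfy the regularity conditions (H2)–(H5) below. We find the limit law of $N'$, the exact asymptotics of all its positive moments, and its joint limit with the stopped estimator (Theorem 3.3). There are three regimes. In two of them $N'$ stays random after normalization, so Carroll's theorem does not apply.

iii. Under these conditions, with $f$ smooth and the bias negligible, no choice of $\varepsilon\to0$ attains a prescribed limiting confidence level for the absolute error at every $f$. For the relative error we give a necessary and sufficient condition, together with an explicit kernel and tolerance that work (Theorem 4.2 and Corollary 4.3).

Section 2 studies the conditional probability that $V_n$ is small. Section 3 treats the stopping variables, section 4 treats the choice of $\varepsilon$ and $M$, and section 5 contains closing remarks.

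**2. Local Structure of $V_n$:** Write

$$\theta=f(x),\quad \hat\theta_n=\hat f_{nM}(x),\quad b_n=h_{nM},\quad c_n=b_n/b_{n-1},\quad Y_j=x-X_j,\quad K_b(y)=b^{-1}K(y/b).$$

Let $\mathcal F_n$ be generated by the first $n$ blocks. Positive constants $c$ and $C$ may change from line to line, and depend on neither $n$ nor $\varepsilon$. In this section we assume the following.

(H1) $f$ is bounded and is continuous at $x$, and $\theta>0$.

(H2) $n(c_n-1)\to-\alpha$ for some $0<\alpha<1$.

(H3) $K$ is locally absolutely continuous, $uK'(u)\in L_1\cap L_2$, and $\sup_u|K(vu)-K(u)|=O(|v-1|^\beta)$ as $v\to1$, for some $\beta\in(\alpha,1]$.

(H4) The function $G(y)=\operatorname{Leb}\{u:K(u)>y\}$ is continuously differentiable for small $y>0$. There $\psi(y)=-y^2G'(y)$ is positive, and for some $\tau>0$ we have $\psi(sy)/\psi(y)\to s^\tau$ as $y\to0$, for every $s>0$.

Condition (H2) holds for $h_n=\gamma n^{-\alpha}$. Direct calculation verifies (H3) and (H4) for these kernels, $k_p$ being a normalizing constant.

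| Kernel | $\psi(y)$ as $y\to0$ | $\tau$ |
|---|---|---|
| normal | $\sim y\{2/\log(1/y)\}^{1/2}$ | $1$ |
| double exponential | $2y$ | $1$ |
| Cauchy | $\sim(y/\pi)^{1/2}$ | $1/2$ |
| $k_p(1-u^2)_+^p$, $\ p>\max(\frac12,\alpha)$ | $\sim p^{-1}k_p^{-1/p}y^{1+1/p}$ | $1+1/p$ |

For large $n$ and for $0\le t<1$, define

$$q_n=\psi(M\theta b_n),\qquad w(t)=\int_{1-t}^{1+t}s^{\tau-2}\,ds .$$

The sequences $b_n$ and $q_n$ are regularly varying, with indices $-\alpha$ and $-\alpha\tau$. We use these facts about a regularly varying sequence $v_n$ of index $\rho$, and their analogues for functions (Bingham, Goldie and Teugels, 1987, Chapter 1).

- $v_{\lfloor nt\rfloor}/v_n\to t^\rho$ locally uniformly in $t>0$, and $v_n=n^{\rho+o(1)}$.
- If $\rho>-1$, then $\sum_{k\le n}v_k\sim nv_n/(\rho+1)$ (Karamata).
- If $\rho'<\rho$, then $v_k/v_n\ge\frac12(k/n)^{\rho'}$ for $k\ge n$ and $n$ large (Potter).
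- If $\rho>0$, there is an asymptotically unique asymptotic inverse, regularly varying with index $1/\rho$.

We begin with the separation of the newest block from the past used in Theorem 2.4 of Davies and Wegman (1973). In our normalization it reads

$$nV_n/\theta=B_n-T_n, \tag{2.1}$$

where, with $L_n(u)=nc_nK(c_nu)-(n-1)K(u)$,

$$B_n=\frac1{M\theta}\sum_{j=(n-1)M+1}^{nM}K_{b_n}(Y_j),\qquad T_n=\frac1{(n-1)M\theta}\sum_{j=1}^{(n-1)M}\frac1{b_n}L_n\Big(\frac{Y_j}{b_n}\Big).$$

Here $T_n$ is $\mathcal F_{n-1}$-measurable, while $B_n$ is nonnegative and independent of $\mathcal F_{n-1}$.

**Lemma 2.1:** We have $\operatorname{var}T_n=O(1/(nb_n))$. There are constants $\eta_n\to0$ such that the events $\Omega_n=[\,|T_n-1|\le\eta_n]$ satisfy $P(\Omega_n^c)=O(n^{-r})$ for every $r$.

**Proof:** Put $\tilde K(u)=K(u)+uK'(u)$. For almost every $u$,

$$L_n(u)=K(u)+n\int_1^{c_n}\tilde K(vu)\,dv .$$

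Dilation is continuous in $L_1$ and in $L_2$, so $L_n\to K-\alpha\tilde K$ in both norms. Also $\int L_n=1$. By (H1) and dominated convergence,

$$\theta(ET_n-1)=\int L_n(u)\{f(x-b_nu)-\theta\}\,du\to0 .$$

Each summand $b_n^{-1}L_n(Y_j/b_n)$ has second moment $O(1/b_n)$, which gives the variance bound. By (H2) and (H3), each is bounded in absolute value by $Cn^{1-\beta}/b_n$. Bernstein's inequality therefore gives

$$P[\,|T_n-ET_n|>s]\le2\exp(-cs^2n^\beta b_n),\qquad0<s\le1 .$$

Since $n^\beta b_n=n^{\beta-\alpha+o(1)}$, we may take $\eta_n=|ET_n-1|+n^{-(\beta-\alpha)/4}$. □

**Lemma 2.2:** $B_n\to0$ in probability. If $0<l<l'<\infty$, then uniformly over Borel sets $I\subset[l,l']$,

$$P[B_n\in I]=(1+o(1))\,q_n\int_Is^{\tau-2}\,ds .$$

**Proof:** Write $B_n=Z_1+\cdots+Z_M$, where the $Z_j$ are independent copies of $K_{b_n}(Y_1)/(M\theta)$. For every $\delta>0$, (1.2) gives

$$\sup_{|y|\ge\delta}K_{b_n}(y)\le\delta^{-1}\sup_{|u|\ge\delta/b_n}|u|K(u)\to0. \tag{2.2}$$

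Hence each $Z_j\to0$ in probability.

By (2.2), the values of $Y_1$ that put $K_{b_n}(Y_1)/(M\theta)$ in $[l,l']$ lie in an interval shrinking to $0$. There the density of $Y_1$ is $\theta+o(1)$. The image of Lebesgue measure under $K$ has density $\psi(y)/y^2$ for small $y>0$. Thus, uniformly over Borel subsets $I$ of any fixed compact interval in $(0,\infty)$,

$$P[Z_1\in I]=(1+o(1))\,\theta b_n\int_{M\theta b_nI}\frac{\psi(y)}{y^2}\,dy=(1+o(1))\frac{q_n}M\int_Is^{\tau-2}\,ds. \tag{2.3}$$

We finish with the familiar argument that a single summand dominates. Put $S=B_n-Z_1$. Then

$$MP[Z_1+S\in I,\ S<l/3]\le P[B_n\in I]\le MP[Z_1+S\in I,\ Z_1\ge l/(2M)].$$

The lower bound holds because the events $[B_n\in I,\ B_n-Z_j<l/3]$, $1\le j\le M$, are disjoint. Condition on $S$ and apply (2.3). The two bounds become $(1+o(1))q_n$ times the integrals over $s\in I$ of

$$E[(s-S)^{\tau-2};\,S<l/3]\qquad\text{and}\qquad E[(s-S)^{\tau-2};\,s-S\ge l/(2M)].$$

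The variables under these expectations are uniformly bounded, and $S\to0$ in probability. So both expectations tend to $s^{\tau-2}$ uniformly on $[l,l']$. □

Let $J_n=[0<|V_n|<\varepsilon]$ and $p_n=P(J_n\mid\mathcal F_{n-1})$, with $J_1$ empty.

**Theorem 2.3:** Fix $0<\delta<1$. There are an index $n_0$ and constants $\rho_n\to0$, not depending on $\varepsilon$, such that on $\Omega_n$, for $n\ge n_0$ and $t=n\varepsilon/\theta$,

i. $|p_n-q_nw(t)|\le\rho_nq_nw(t)$ if $t\le1-\delta$,

ii. $p_n\ge\frac12$ if $t\ge1+\delta$.

**Proof:** By (2.1), $J_n=[0<|B_n-T_n|<t]$. Take $n$ so large that $\eta_n<\delta/2$.

In case i, the set $(T_n-t,T_n+t)\setminus\{T_n\}$ lies in $[\delta/2,2]$. Apply Lemma 2.2 to it, and note that on $\Omega_n$ the ratio $(s+T_n-1)^{\tau-2}/s^{\tau-2}$ tends to $1$ uniformly in $s\in[\delta,2]$.

In case ii, $B_n<\frac12$ implies $J_n$ on $\Omega_n$, and $P[B_n<\frac12]\to1$. □

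The last lemma of this section is a quantitative form of the condition of Anscombe (1952). Put $R=\int K^2$ and

$$\zeta_n=\Big(\frac{nMb_n}{\theta R}\Big)^{1/2}(\hat\theta_n-E\hat\theta_n).$$

By (H1) and dominated convergence, $E\zeta_n^2\to1$.

**Lemma 2.4:** For each $\eta>0$ there is a constant $C_\eta$ such that, for $0<\delta\le1$,

$$\limsup_{n\to\infty}P\Big[\max_{n\le k\le(1+\delta)n}|\zeta_k-\zeta_n|>\eta\Big]\le C_\eta\delta^2 .$$

**Proof:** By (2.1), the increment of the centered estimator from $n$ to $k$ is

$$\theta\sum_{j=n+1}^k\frac{B_j-EB_j}j-\theta\sum_{j=n+1}^k\frac{T_j-ET_j}j .$$

The first sum has independent terms. Since $0\le B_j\le C/b_j$ and $EB_j\le C$, we have $EB_j^2\le C/b_j$ and $EB_j^4\le C/b_j^3$. By Doob's inequality, its maximal absolute value has fourth moment at most $C\{\delta^2(nb_n)^{-2}+(nb_n)^{-3}\}$.

By Minkowski's inequality and Lemma 2.1, the maximal absolute value of the second sum has second moment at most $C\delta^2/(nb_n)$.

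Finally, $kb_k/(nb_n)=1+O(\delta)+o(1)$ uniformly over the range of $k$. The change of normalization therefore contributes at most $(C\delta+o(1))|\zeta_n|$. Apply Markov's inequality to each of the three terms. □

**3. The Stopping Variables $N$ and $N'$:** We first remove the two extra hypotheses from the moment theorem of Davies and Wegman. None of (H1)–(H4) is needed for this, and $nh_n$ may diverge arbitrarily slowly.

**Theorem 3.1:** Assume (1.2) and (1.3), and let $f$ be bounded in a neighborhood of $x$. Then $EN^r<\infty$ for all $\varepsilon>0$, $M\ge1$ and $r>0$.

**Proof:** Put $D_n=|K_{b_n}-K_{b_{n-1}}|$. We have

$$V_n=\frac1{nM}\sum_{j\le nM}(K_{b_n}-K_{b_{n-1}})(Y_j)+\frac1n\Big\{\frac1M\sum_{j=(n-1)M+1}^{nM}K_{b_{n-1}}(Y_j)-\hat\theta_{n-1}\Big\}.$$

The last term is at most $\sup K/(nb_{n-1})$ in absolute value, and this tends to zero. Set $\phi_k=D_{2^k}/(M2^k)$. There is then a $k_0$ such that, for $m\ge k_0$, the event $[N>2^m]$ implies

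$$\Sigma_m:=\sum_{k=k_0}^m\ \sum_{j\le M2^k}\phi_k(Y_j)\ge(m-k_0+1)\varepsilon/2. \tag{3.1}$$

Write $\Sigma_m=\sum_j\xi_j$, where $\xi_j$ collects the terms containing $Y_j$, and let $\Phi_k=\sum_{l\ge k}\phi_l$. Fix $t>0$. Telescoping gives

$$e^{t\xi_j}-1\le t\sum_{k_0\le k\le m,\ M2^k\ge j}\phi_k(Y_j)e^{t\Phi_k(Y_j)}.$$

The $\xi_j$ are independent, so

$$\log Ee^{t\Sigma_m}\le\sum_jE(e^{t\xi_j}-1)\le t\sum_{k=k_0}^mE\big[D_{2^k}(Y_1)e^{t\Phi_k(Y_1)}\big]. \tag{3.2}$$

We show that the terms on the right tend to zero. Let $f\le F$ on $[x-\delta,x+\delta]$. By continuity of dilation in $L_1$ and by (2.2), which needs only (1.2) and $b_n\to0$,

$$ED_n(Y_1)\le F\int|K(u)-c_nK(c_nu)|\,du+\sup_{|y|\ge\delta}D_n(y)\to0 .$$

By (1.3), there are positive constants $e_k\to0$ with $\phi_l\le e_k$ for all $l\ge k$. Since $|u|K(u)$ is bounded, we also have $\phi_l(y)\le C2^{-l}/|y|$. The inequality $\sum_{l\ge0}\min(1,2^{-l}v)\le3+\log_2^+v$ now gives

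$$\Phi_k(y)\le r_k+e_k\log_2^+(2^{-k}/|y|),\qquad r_k=e_k\{3+\log_2^+(C/e_k)\}\to0 .$$

Split the expectation at $|Y_1|=2^{-k}$, and use $D_{2^k}\le M2^ke_k$ on the inner part. For large $k$,

$$E\big[D_{2^k}(Y_1)e^{t\Phi_k(Y_1)}\big]\le e^{tr_k}\Big\{ED_{2^k}(Y_1)+\frac{2MFe_k}{1-te_k/\log2}\Big\}\to0 .$$

Thus the right side of (3.2) is $o(m)$. By (3.1) and Markov's inequality, $P[N>2^m]\le\exp\{-t\varepsilon m/2+o(m)\}$. Since $t$ is arbitrary, all moments are finite. □

We now let $\varepsilon\to0$. For each $n$, the nonzero members of $|V_2|,\ldots,|V_n|$ all exceed $\varepsilon$ eventually. Hence $N'\to\infty$ on every sample path. To describe the rate we add one condition.

(H5) $nq_n\to\lambda$ for some $\lambda\in[0,\infty]$.

This is automatic unless $\alpha\tau=1$, because $\lambda=\infty$ if $\alpha\tau<1$ and $\lambda=0$ if $\alpha\tau>1$. It holds for every kernel in the table when $h_n=\gamma n^{-\alpha}$.

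Put $\kappa=2-\alpha\tau$. Define a scale $a=a(\varepsilon)$, an endpoint $t_*$ and a function $\Lambda$ as follows.

- If $\lambda=\infty$, let $a$ be the least $n$ with $2\varepsilon n^2q_n\ge\kappa\theta$. Set $t_*=\infty$ and $\Lambda(t)=t^\kappa$.
- If $\lambda<\infty$, let $a=\lceil\theta/\varepsilon\rceil$. Set $t_*=1$ and $\Lambda(t)=\lambda\int_0^tw(s)s^{-1}ds$.

In both cases $a\to\infty$. In the first case $\kappa\ge1$, and

$$2\varepsilon a^2q_a\sim\kappa\theta,\qquad a\varepsilon\sim\frac{\kappa\theta}{2aq_a}\to0. \tag{3.3}$$

Let $W$ be the positive random variable with

$$P[W>t]=e^{-\Lambda(t)}\quad(0\le t<t_*),\qquad P[W>t]=0\quad(t\ge t_*).$$

If $\lambda=\infty$, then $W$ is Weibull with shape $\kappa$. If $0<\lambda<\infty$, it has a density on $(0,1)$ and an atom at $1$. If $\lambda=0$, then $W=1$.

The next proof replaces conditional probabilities by constants, as in the Poisson approximations of Freedman (1974) and Serfling (1975). We carry the characteristic function of the estimator through the same recursion.

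**Lemma 3.2:** Assume (H1)–(H5). Let $0<t\le t'<t_*$, $n=\lfloor at\rfloor$ and $n'=\lfloor at'\rfloor$. For every real $s$, as $\varepsilon\to0$,

$$E[e^{is\zeta_n};\,N'>n']\to e^{-s^2/2-\Lambda(t')}.$$

**Proof:** For fixed $k$, $P(J_k)\to0$. Choose $k_0=k_0(\varepsilon)\to\infty$ so slowly that $k_0=o(a)$ and $\sum_{k\le k_0}P(J_k)\to0$. Put

$$\bar p_k=0\quad(k\le k_0),\qquad\bar p_k=q_kw(k\varepsilon/\theta)\quad(k_0<k\le n').$$

For small $\varepsilon$ the arguments $k\varepsilon/\theta$ stay below a constant less than $1$. Hence $\max_k\bar p_k\to0$, and Theorem 2.3(i) applies.

If $\lambda=\infty$, then (3.3), the relation $w(v)\sim2v$ at $0$, and Karamata's theorem give

$$\sum_{k\le n'}\bar p_k\sim\frac{2\varepsilon\,(n')^2q_{n'}}{\kappa\theta}\to(t')^\kappa .$$

If $\lambda<\infty$, then $kq_k\to\lambda$, and a Riemann sum with mesh $\varepsilon/\theta$ gives the limit $\lambda\int_0^{t'}w(v)v^{-1}dv$. In either case $\sum_{k\le n'}\bar p_k\to\Lambda(t')$. By Theorem 2.3 and Lemma 2.1,

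$$\sum_{k\le n'}E|p_k-\bar p_k|\le\sum_{k\le k_0}P(J_k)+\sum_{k_0<k\le n'}\{\rho_k\bar p_k+P(\Omega_k^c)\}\to0. \tag{3.4}$$

Write $\zeta_n=\xi_1+\cdots+\xi_n$, where $\xi_k$ is now the centered contribution of block $k$, and put $\xi_k=0$ for $k>n$. Then $|\xi_k|\le\omega:=C(nb_n)^{-1/2}\to0$. Define

$$\varphi_k=Ee^{is\xi_k},\qquad u_k=E[e^{is(\xi_1+\cdots+\xi_k)};\,N'>k],\qquad u_0=1 .$$

Since $\xi_k$ is independent of $\mathcal F_{k-1}$,

$$E[e^{is\xi_k}1_{J_k^c}\mid\mathcal F_{k-1}]=\varphi_k(1-p_k)+E[(\varphi_k-e^{is\xi_k})1_{J_k}\mid\mathcal F_{k-1}].$$

The last term has modulus at most $2|s|\omega p_k$. Hence

$$|u_k-\varphi_k(1-\bar p_k)u_{k-1}|\le E|p_k-\bar p_k|+2|s|\omega Ep_k .$$

The factors $\varphi_k(1-\bar p_k)$ have modulus at most $1$. Iterating and using (3.4), we obtain

$$u_{n'}=\prod_{k\le n}\varphi_k\prod_{k\le n'}(1-\bar p_k)+o(1).$$

The first product tends to $e^{-s^2/2}$ by Lindeberg's theorem, and the second tends to $e^{-\Lambda(t')}$. □

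We come to the main result.

**Theorem 3.3:** Assume (H1)–(H5), and let $Z$ be standard normal and independent of $W$. As $\varepsilon\to0$,

i. $(N'/a,\ \zeta_{N'})\to(W,Z)$ in distribution,

ii. $E(N')^r\sim a^rEW^r$ for every $r>0$.

In particular, $E(N')^r\sim\Gamma(1+r/\kappa)\,a^r$ if $\alpha\tau<1$, and $E(N')^r\sim(f(x)/\varepsilon)^r$ if $\alpha\tau>1$.

**Proof:** Suppose that $p_k\ge p$ on $\Omega_k$ for $n<k\le n'$, where $p\in[0,1]$ is a constant. Since $\Omega_k\in\mathcal F_{k-1}$, successive conditioning in $\bigcap_k(J_k^c\cap\Omega_k)$ gives

$$P[N'>n']\le(1-p)^{n'-n}+\sum_{k>n}P(\Omega_k^c). \tag{3.5}$$

If $\lambda<\infty$ and $t>1$, take $0<\delta<\min(1,t-1)$, $n=\lceil(1+\delta)a\rceil$ and $n'=\lfloor at\rfloor$. Then (3.5) and Theorem 2.3(ii) show that $P[N'>at]\to0$. Together with Lemma 3.2 at $s=0$, this proves $N'/a\to W$ in distribution in all cases.

For joint convergence, fix $l>1$ and a small $\delta>0$. Cover $[1/l,\min(l,t_*)]$ by $O(1/\delta)$ disjoint cells $(t,t']$ with $t'=(1+\delta)t$, $t<t_*$, and no endpoint equal to $1$. For each cell put $n=\lfloor at\rfloor$ and $n'=\lfloor at'\rfloor$. Then

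$$E[e^{is\zeta_n};\,n<N'\le n']\to e^{-s^2/2}P[t<W\le t']. \tag{3.6}$$

If $t'<t_*$, this is the difference of two instances of Lemma 3.2. If $t'>t_*$, it follows from one instance and $P[N'>n']\to0$.

By Lemma 2.4, the probability that $\zeta_k$ moves by more than $\eta$ from its initial value in at least one cell has upper limit at most $O(1/\delta)\cdot4C_\eta\delta^2$. Within a cell, $N'/a$ differs from $t$ by at most $l\delta$. Multiply (3.6) by $e^{ivt}$ and sum over the cells. Letting $\delta\to0$, then $\eta\to0$, then $l\to\infty$, we find

$$Ee^{ivN'/a+is\zeta_{N'}}\to e^{-s^2/2}Ee^{ivW}.$$

This proves i.

For ii, let $\varepsilon$ be small, $n\ge2a$ and $n<k\le2n$. We claim that $p_k\ge c(na)^{-1/2}$ on $\Omega_k$. If $k\varepsilon/\theta\ge2$, this follows from Theorem 2.3(ii), and that is the only case when $\lambda<\infty$. Otherwise $\lambda=\infty$. Since $p_k$ increases with $\varepsilon$, we may apply Theorem 2.3(i) at tolerance $\varepsilon/4$. With (3.3) and Potter's bound for $k^2q_k$, whose index is $\kappa\ge1$, this yields

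$$p_k\ge\tfrac12q_kw\Big(\frac{k\varepsilon}{4\theta}\Big)\ge c\,\varepsilon kq_k\ge\frac ck\cdot\frac{k^2q_k}{a^2q_a}\ge c(na)^{-1/2}.$$

The claim follows. By (3.5) and Lemma 2.1, for every $r$,

$$P[N'>2n]\le\exp\{-c(n/a)^{1/2}\}+C_r(n/a)^{-r},\qquad n\ge2a .$$

Every positive power of $N'/a$ is therefore uniformly integrable as $\varepsilon\to0$, and ii follows from i. □

For two examples, take $h_n=\gamma n^{-\alpha}$. With the double exponential kernel, the expected number of observations satisfies

$$E(MN)\sim\Gamma\Big(1+\frac1{2-\alpha}\Big)\Big\{\frac{(2-\alpha)M}{4\gamma\varepsilon}\Big\}^{1/(2-\alpha)},$$

and the right side does not involve $f$.

The kernel $\frac34(1-u^2)_+$ shows all three regimes. For $\alpha<\frac12$, $N'$ is of order $\varepsilon^{-1/(2-2\alpha)}$ and has a Weibull limit. For $\alpha=\frac12$, $\varepsilon N'/\theta$ converges in distribution to the minimum of $1$ and an exponential variable of rate $\frac83M\gamma^2\theta^2$. For $\alpha>\frac12$, $\varepsilon N'\to\theta$ in probability. We next decide when convergence of this last kind is almost sure.

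**Theorem 3.4:** Assume (H1)–(H4). With probability one, $\limsup_{\varepsilon\to0}\varepsilon N'\le f(x)$. If $\sum q_n<\infty$, then $\varepsilon N'\to f(x)$ with probability one. If $\sum q_n=\infty$, then $\liminf_{\varepsilon\to0}\varepsilon N'=0$ with probability one.

**Proof:** By Lemma 2.1, almost surely $\Omega_n$ holds for all large $n$. Fix $\delta>0$. The $B_k$ are independent and tend to zero in probability. By the Borel–Cantelli lemma, almost surely every range $(n,(1+\delta)n]$ with $n$ large contains a $k$ with $B_k<\frac12$. At such a $k$ we have $0<k|V_k|<(1+\delta)\theta$. Taking $n=\lceil(1+\delta)\theta/\varepsilon\rceil$ gives $\limsup\varepsilon N'\le(1+\delta)^2\theta$.

Now fix $0<t<1$. By Theorem 2.3(i) with $\varepsilon=t\theta/n$, the event $[0<n|V_n|<t\theta]$ has conditional probability $(1+o(1))w(t)q_n$ given $\mathcal F_{n-1}$, almost surely. Lévy's form of the Borel–Cantelli lemma says that, up to a null set, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum.

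If $\sum q_n<\infty$, these events occur finitely often. Since $N'\to\infty$, we get $\varepsilon N'>N'|V_{N'}|\ge t\theta$ for small $\varepsilon$. Let $t\to1$.

If $\sum q_n=\infty$, they occur for infinitely many $n$, and each such $n$ gives $\varepsilon N'\le t\theta$ at $\varepsilon=t\theta/n$. Let $t\to0$. □

The uniform kernel fails (H3) and (H4), and it leads to a different constant.

**Theorem 3.5:** Let $K=\frac12 1_{(-1,1)}$, and assume (H1) and (H2). Then $\varepsilon N'\to(1-\alpha)f(x)$ with probability one.

**Proof:** Let $S_n=\#\{j\le nM:|Y_j|<b_n\}$. This binomial variable has mean $n^{1-\alpha+o(1)}$, so Bernstein's inequality gives $\hat\theta_n\to\theta$ almost surely. Therefore, almost surely,

$$nV_n=\frac{S_n-S_{n-1}}{2Mb_n}-n\Big(1-\frac{n-1}{nc_n}\Big)\hat\theta_{n-1}=\frac{S_n-S_{n-1}}{2Mb_n}-(1-\alpha)\theta+o(1).$$

So $n|V_n|$ tends to $(1-\alpha)\theta$ along the indices with $S_n=S_{n-1}$, and to infinity along the others. Since $N'\to\infty$, we obtain $\liminf\varepsilon N'\ge(1-\alpha)\theta$.

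By (H2), $b_k$ is eventually decreasing. As $k$ runs from a large $n$ to $2n$, each observation enters the count $S_k$ at most once and leaves it at most once. The number of changes of $S_k$ is thus at most $2\#\{j\le2nM:|Y_j|<b_n\}$. By Hoeffding's inequality this is almost surely $o(n)$. Hence, for each $\delta>0$, every range $(n,(1+\delta)n]$ with $n$ large contains a $k$ with $S_k=S_{k-1}$. Taking $n=\lceil(1+\delta)(1-\alpha)\theta/\varepsilon\rceil$ gives $\limsup\varepsilon N'\le(1+\delta)^2(1-\alpha)\theta$. □

**4. The Choice of $\varepsilon$ and $M$:** Throughout this section, (H2)–(H5) hold, $K$ is symmetric with finite variance, and $\alpha>\frac15$. Let $\mathcal D$ be the class of bounded densities that are positive at $x$ and twice continuously differentiable near $x$. Since $q_n\sim\theta^\tau\psi(Mb_n)$, neither (H5) nor the property $\lambda=\infty$ depends on the choice of $f\in\mathcal D$.

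**Lemma 4.1:** For $f\in\mathcal D$, as $\varepsilon\to0$,

$$\Big(\frac{aMb_a}{\theta R}\Big)^{1/2}(\hat\theta_{N'}-\theta)\to U:=ZW^{-(1-\alpha)/2}\quad\text{in distribution}.$$

Moreover, $\varepsilon^{-1}E(\hat\theta_{N'}-\theta)^2\to\infty$.

**Proof:** We have $|f(x-y)-\theta+yf'(x)|\le Cy^2$ for all $y$. Hence $E\hat\theta_n-\theta=O(b_n^2)=o((nb_n)^{-1/2})$. By regular variation, $N'b_{N'}/(ab_a)-(N'/a)^{1-\alpha}\to0$ in probability. The first assertion now follows from Theorem 3.3.

Fatou's lemma gives $\liminf ab_aE(\hat\theta_{N'}-\theta)^2>0$. Since $a=O(1/\varepsilon)$ and $b_a\to0$, the second assertion follows. □

Davies and Wegman (1973) proposed, as a heuristic, the tolerance $\varepsilon=2\delta^{1/2}$ for a target mean square error $\delta$. Under the present conditions, Lemma 4.1 shows that the resulting mean square error is of larger order even than $\delta^{1/2}$. We now ask whether a different tolerance can deliver a stated accuracy.

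Fix a level $0<P_0<1$. Say that $N'$ can be *calibrated for absolute error* if some function $\varepsilon(d)\to0$, not depending on $f$, gives

$$\lim_{d\to0}P[\,|\hat\theta_{N'}-\theta|\le d\,]=P_0\qquad\text{for every }f\in\mathcal D .$$

Calibration *for relative error* is defined in the same way, with $d\theta$ as the bound in place of $d$.

**Theorem 4.2:** Under the assumptions of this section,

i. $N'$ cannot be calibrated for absolute error,

ii. $N'$ can be calibrated for relative error if and only if $\lambda=\infty$ and $\tau=3-\alpha$.

**Proof:** Let $a_1$ be the value of $a$ for $\theta=1$, and put $Q(\varepsilon)=(a_1Mb_{a_1}/R)^{1/2}$. By (3.3) and regular variation, $a\sim\theta^\mu a_1$, where $\mu=(1-\tau)/\kappa$ if $\lambda=\infty$, and $\mu=1$ otherwise. Lemma 4.1 becomes

$$Q(\varepsilon)(\hat\theta_{N'}-\theta)\to\theta^\nu U\ \text{ in distribution},\qquad\nu=\tfrac12\{1-(1-\alpha)\mu\}. \tag{4.1}$$

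Since $\mu\le1$, we have $\nu>0$. Also, $\nu=1$ exactly when $\lambda=\infty$ and $(1-\alpha)(\tau-1)=2-\alpha\tau$. The last equation reduces to $\tau=3-\alpha$.

Let $j=0$ for absolute error and $j=1$ for relative error, and suppose that $\varepsilon(d)$ calibrates the rule. Choose a sequence $d\to0$ along which $dQ(\varepsilon(d))\to z\in[0,\infty]$. This sequence does not depend on $f$. Since $U$ has no atoms, (4.1) gives

$$P[\theta^{\nu-j}|U|\le z]=P_0\qquad\text{for every }\theta>0 .$$

In particular $z<\infty$. If $\lambda=\infty$, the law of $U$ is free of $\theta$. If $\lambda<\infty$, then $|U|\ge|Z|$. In both cases the probability above tends to zero as $\theta^{\nu-j}\to\infty$. Therefore $\nu=j$, which proves i and the necessity in ii.

Conversely, let $\nu=1$. The law of $U$ is then free of $f$, and we choose $z$ with $P[|U|\le z]=P_0$. The function $Q$ is regularly varying at zero with index $-(1-\alpha)/(2\kappa)$. By asymptotic inversion there is $\varepsilon(d)\to0$ with $dQ(\varepsilon(d))\to z$. Now apply (4.1). □

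**Corollary 4.3:** Let $h_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $\frac15<\alpha<\frac12(3-\sqrt5)$. Let $K(u)=k_p(1-u^2)_+^p$ with $p=1/(2-\alpha)$. Let $z$ solve $P[\,|Z|\le z\mathcal E^{p/2}]=P_0$, where $\mathcal E$ is standard exponential and independent of $Z$. Set

$$\varepsilon=\frac{1-\alpha}{2\gamma M^{1-\alpha}}\Big(\frac{k_pd^2}{Rz^2}\Big)^{2-\alpha}. \tag{4.2}$$

Then for every fixed $M$ and every $f\in\mathcal D$, as $d\to0$,

$$P\big[\,|\hat f_{MN'}(x)-f(x)|\le d\,f(x)\big]\to P_0,$$

$$E(MN')\sim\Gamma\Big(1+\frac1{(1-\alpha)(2-\alpha)}\Big)\Big(\frac{Rz^2}{\gamma f(x)d^2}\Big)^{1/(1-\alpha)}.$$

**Proof:** Here $p>\max(\frac12,\alpha)$, $\tau=3-\alpha$ and $\alpha\tau<1$. Hence (H2)–(H5) hold with $\lambda=\infty$ and $\kappa=(1-\alpha)(2-\alpha)$, and $U$ is distributed as $Z\mathcal E^{-p/2}$.

Put $m=aM$. Substituting the tabulated form of $\psi$ in (3.3), and using $m^\alpha h_m=\gamma$, we get

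$$\Big(\frac{\theta mh_m}{k_p}\Big)^{2-\alpha}\sim\frac{1-\alpha}{2\gamma M^{1-\alpha}\varepsilon}.$$

With (4.2) this says $\theta mh_m\sim Rz^2/d^2$. Lemma 4.1 gives the coverage, and Theorem 3.3(ii) gives the expected sample size. □

**5. Concluding Remarks:** The three regimes reflect two ways of stopping. A typical block contributes almost nothing at $x$, so $V_n$ is close to $-f(x)/n$, and sampling ends by about the time $f(x)/\varepsilon$. It ends earlier if an observation falls where the kernel is just large enough to cancel this drift. This is why the small values of $K$, described by $\psi$, govern the rule.

For the procedure of Corollary 4.3, the block size affects the tolerance through the factor $M^{\alpha-1}$ and has no first-order effect on the expected number of observations. That number has the same order as the fixed sample size one would choose for the same estimator with $f(x)$ known. We do not claim that its constant is optimal.

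The limit theorems are for fixed $M$ and for points with $f(x)>0$. The coverage statements hold for each $f\in\mathcal D$ and are not asserted uniformly over $\mathcal D$. Block sizes that grow as $\varepsilon\to0$, and limit laws at zeros of $f$, are not treated here.
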